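\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tq}{\triangleq}
\newcommand{\dd}{{\rm d}}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\bth}{\overline{\theta}}
\newcommand{\beps}{\overline{\varepsilon}}

\begin{document}
\title{Stability of the LyLA-Therm Controller: A Short Proof on a Corrected Range, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LyLA-Therm controller of Akbari, Patil, and Dixon adapts the weights of a deep neural network by a projected Langevin equation. Its stability theorem asserts that, with a stated probability, the tracking and parameter errors stay in a given ball for all future time. This paper shows that the theorem is false as stated and gives short proofs of two corrected forms. The projection is understood as a constraint that keeps the estimates in a compact convex set, as in normal reflection. Under one added condition on the feedback gain, a scalar differential inequality bounds the errors with probability one, with no stochastic calculus. For balls above an explicit threshold, one stopping time then recovers the original probability bound, once a misprinted decay rate is corrected. A one-neuron example shows that the threshold cannot be lowered by any constant factor: the claimed probability is arbitrarily close to one, and the true probability is zero.
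\end{abstract}

\section{Introduction}

Adaptive controllers may perturb their parameter estimates in order to explore, and the effect on stability depends on where the perturbation enters. Nondegenerate noise in the plant eventually drives the state out of any bounded set. Noise in a constrained parameter estimate reaches the plant only as a bounded disturbance.

The Lyapunov-based Langevin Adaptive Thermodynamic (LyLA-Therm) controller in \cite{APD} is of the second kind. Its main result, \cite[Thm.~1]{APD}, bounds the probability that the error ever leaves a ball after a given time. The proof estimates the generator of a Lyapunov function in two cases and then invokes an escape lemma from \cite{ANPD}. That lemma is not valid. For $\dd y=-y\,\dd t+\dd\omega$ with $y(0)=0$, the function $V=y^{2}$ satisfies $\mathcal{L}V=-2V+1$. The lemma then gives $\PP(\sup_{s\geq0}y^{2}(s)\geq1)\leq\frac12$, although $y$ is almost surely unbounded.

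Results such as \cite{Kushner} and \cite{PMS} treat escape under such drift conditions over finite horizons, and \cite{SCF} refutes a related infinite-horizon claim for stochastic barrier functions. A different tool comes from deterministic adaptive control. The modular designs in \cite{KKK} and the adaptive robust designs in \cite{YT,Yao} use the fact that bounded estimates give a tracking bound whatever the update law. The first proof below is an application of that idea.

This paper does not prove \cite[Thm.~1]{APD} at its stated strength, because at that strength it is false. With solutions as in Definition~\ref{def:sol}, the contributions are:
\begin{enumerate}
\item Pathwise bound: under one added gain condition, the errors are uniformly ultimately bounded with probability one (Theorem~\ref{thm:path}). The proof is a single scalar inequality. It needs no generator, Taylor expansion, case distinction, or escape lemma.
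\item Original risk bound: the inequality of \cite{APD} holds for every admissible level $\lambda$ above an explicit threshold $\lambda_{*}$, with the decay rate that the proof in \cite{APD} produces (Theorem~\ref{thm:risk}). The only further ingredients are one It\^o computation, whose cancellations are those of \cite{APD}, and one stopping time.
\item Counterexample: for every $q<1$, the inequality can fail at $\lambda=q\lambda_{*}$ (Theorem~\ref{thm:counter}). The added gain condition and the corrected rate cannot be omitted either (Remarks~\ref{rem:all} and~\ref{rem:rate}).
\end{enumerate}

\section{Preliminaries}

Vector norms are Euclidean and matrix norms are spectral. The process $\omega$ is a standard $p$-dimensional Wiener process for a filtration $(\mathbb{F}_{t})$ satisfying the usual conditions. Besides It\^o's formula and optional stopping, two textbook facts are used \cite[Ch.~1]{KS}. A local supermartingale that is bounded on bounded time intervals is a supermartingale. A nonnegative continuous supermartingale $X$ on $[t,\infty)$ satisfies
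\begin{equation}
\PP\Big(\sup_{s\geq t}X(s)>\lambda\Big)\leq\frac{\EE[X(t)]}{\lambda},\qquad\lambda>0.\label{eq:max}
\end{equation}

\subsection{Deep Neural Network Model}

The deep neural network (DNN) is $\Phi(x,\theta)\tq\varphi_{k}$, where $\varphi_{0}\tq W_{1}^{\top}[x^{\top},1]^{\top}$ and $\varphi_{j}\tq W_{j+1}^{\top}\phi_{j}(\varphi_{j-1})$. The vector $\theta\in\RR^{p}$ lists the entries of the matrices $W_{j}$, and $\Phi'\tq\partial\Phi/\partial\theta$. Each activation vector $\phi_{j}$ ends in the entry $1$ and has bounded first and second derivatives.

Let $\theta$ move at unit speed along a segment in a ball $\nm{\theta}\leq\bth$. By the chain rule and induction on $j$, the vector $\varphi_{j}$ and its first derivative are $O(1+\nm{x})$, and its second derivative is $O((1+\nm{x})^{2})$. Taylor's theorem therefore gives a quadratic polynomial $\rho_{0}$ with positive coefficients such that, for $\theta$ and $\theta+\xi$ in the ball,
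\begin{equation}
\nm{\Phi(x,\theta+\xi)-\Phi(x,\theta)-\Phi'(x,\theta)\xi}\leq\rho_{0}(\nm{x})\nm{\xi}^{2}.\label{eq:taylor}
\end{equation}
Any such $\rho_{0}$ is fixed from now on; explicit coefficients are given in \cite{PF}.

\section{Dynamics and Control Objective}

The plant is
\begin{equation}
\dot{x}=f(x)+g(x)u,\qquad x\in\RR^{n},\label{eq:plant}
\end{equation}
where $f$ is continuous and unknown, and $g$ is known and has full row rank. The objective is to keep $e\tq x-x_{d}$ small, where the reference $x_{d}$ is $\mathcal{C}^{2}$, has a bounded derivative, and satisfies $\nm{x_{d}}\leq\overline{x}_{d}$.

\section{Control Design}

This section recalls the design in \cite{APD} and specifies what is meant by a solution.

\subsection{Feedforward DNN Approximation}

Let $\Omega\subset\RR^{n}$ be the ball specified in Section~\ref{sec:stab}. Let $\mathbf{\Omega}\subset\RR^{p}$ be a smooth compact convex search space with $0$ in its interior, and let $\bth\tq\max_{\theta\in\mathbf{\Omega}}\nm{\theta}$. The ideal weight vector $\theta^{*}$ minimizes over $\mathbf{\Omega}$ the loss
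\begin{equation}
\int_{\Omega}\big(\nm{f(x)-\Phi(x,\theta)}^{2}+\mathfrak{s}\nm{\theta}^{2}\big)\,\dd x,\label{eq:loss}
\end{equation}
where $\mathfrak{s}>0$ makes the loss strictly convex. The residual $\varepsilon(x)\tq f(x)-\Phi(x,\theta^{*})$ satisfies $\nm{\varepsilon}\leq\beps$ on $\Omega$. The estimate of $\theta^{*}$ is $\hth$, and $\tth\tq\theta^{*}-\hth$.

\subsection{Adaptive Thermodynamic Update Law}

Fix positive gains $k_{e},k_{T},\gamma,\sigma$, and let $k_{\mu}\tq\frac12(p+1)\gamma k_{T}$. The designer selects a continuous function $\mu(x,\hth,t)\in\RR^{n}$ and a smooth convex function $\mathcal{P}$. The latter defines $\Pi\tq\{\mathcal{P}\leq0\}$ and $\Pi_{\epsilon}\tq\{\mathcal{P}\leq\epsilon\}$ for some $\epsilon>0$.

\begin{assumption}\label{ass}
The temperature $T\tq e^{\top}\mu$ is nonnegative, and
\[
\nm{\partial\mu/\partial\hth}\leq c_{2}\nm{e}+c_{1}\nm{\hth}+c_{0}
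\]
for constants $c_{i}\geq0$. Moreover, $\theta^{*}\in\Pi$, and $\nm{\theta}\leq\bth$ on $\Pi_{\epsilon}$.
\end{assumption}

All of these conditions are used in \cite{APD}, where $\theta^{*}\in\Pi$ enters through the projection inequality. The update law there is
\begin{gather*}
\dd\hth=\gamma\,{\rm proj}(\varrho)\,\dd t+\gamma\,{\rm proj}(\sqrt{k_{T}T}\,\dd\omega),\\
\varrho\tq\Phi'(x,\hth)^{\top}e+k_{\mu}(\partial\mu/\partial\hth)^{\top}e-\sigma\hth.
\end{gather*}
The operator ${\rm proj}$ is the identity where $\mathcal{P}(\hth)<0$. Elsewhere it removes part of the outward normal component of its argument, in order to hold $\hth$ in $\Pi_{\epsilon}$. Applied to $\dd\omega$, it depends on the sign of $\nabla\mathcal{P}^{\top}\dd\omega$ and so does not define an It\^o differential. The following definition supplies a meaning while leaving the boundary behavior largely free.

\begin{defn}\label{def:sol}
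A solution is a continuous adapted pair $(x,\hth)$ with deterministic initial value, defined up to the explosion time of $x$, that satisfies (\ref{eq:plant}), the control law (\ref{eq:u}), and
\begin{equation}
\dd\hth=\gamma\varrho\,\dd t+\gamma\sqrt{k_{T}T}\,G\,\dd\omega-\nabla\mathcal{P}(\hth)\,\dd\ell,\quad\hth\in\Pi_{\epsilon}.\label{eq:update}
\end{equation}
Here $G$ is a progressively measurable $p\times p$ matrix with $\nm{G}\leq1$, and $\ell$ is continuous, adapted, and nondecreasing. While $\mathcal{P}(\hth)<0$, $G=I$ and $\ell$ is constant.
\end{defn}

The projected drift and both diffusion matrices used in \cite{APD} have the form in (\ref{eq:update}). So does normal reflection at $\partial\Pi$, which is how constrained Langevin adaptation is formulated in \cite{Patil}. As for any reflected diffusion, the constraint is part of the equation.

The theorems below hold for every solution. Existence is assumed in \cite{APD}. For the examples it follows from \cite[Thm.~4.1]{Tanaka}: a stochastic differential equation with Lipschitz coefficients of linear growth and normal reflection in a convex domain has a unique strong solution.

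\subsection{Controller and Closed-Loop Error System}

With $g^{+}$ the right pseudoinverse of $g$, the controller is
\begin{equation}
u\tq g^{+}(x)\big(\dot{x}_{d}-k_{e}e-\Phi(x,\hth)-k_{\mu}\mu\big).\label{eq:u}
\end{equation}
Substituting (\ref{eq:u}) into (\ref{eq:plant}) and using $T=e^{\top}\mu$ yields
\begin{equation}
e^{\top}\dot{e}=-k_{e}\nm{e}^{2}-k_{\mu}T+e^{\top}\big(f(x)-\Phi(x,\hth)\big).\label{eq:cl}
\end{equation}
In particular, every sample path of $e$ is continuously differentiable.

\section{Stability Analysis}\label{sec:stab}

Let $z\tq[e^{\top},\tth^{\top}]^{\top}$ and
\[
V\tq\tfrac12\nm{e}^{2}+\tfrac{1}{2\gamma}\nm{\tth}^{2},
\]
and let $V_{0}$ be the initial value of $V$. Then $\alpha_{1}\nm{z}^{2}\leq V\leq\alpha_{2}\nm{z}^{2}$, where $\alpha_{1}\tq\frac12\min(1,\frac1\gamma)$ and $\alpha_{2}\tq\frac12\max(1,\frac1\gamma)$. With $\beta\tq k_{\mu}\bth(c_{1}\bth+c_{0})$, the constants of \cite{APD} are
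\begin{align*}
b_{0} & \tq\min\big(\tfrac{k_{e}}{2}-2k_{\mu}c_{2}\bth-\beta,\ \tfrac{\sigma}{2}\big),\\
b_{1} & \tq\tfrac{\beps^{2}}{2k_{e}}+\beta+\tfrac{\sigma}{2}\bth^{2},
\end{align*}
and a selected rate $b_{2}\in(0,b_{0})$. Let $\rho(s)\tq s\rho_{0}(s+\overline{x}_{d})$, $R\tq\rho^{-1}(b_{0}-b_{2})$, and $\Omega\tq\{x:\nm{x}\leq R+\overline{x}_{d}\}$. The initial condition and the gain condition in \cite{APD} both amount to
\begin{equation}
\nm{z(0)}^{2}\leq\frac{\alpha_{1}}{\alpha_{2}}R^{2}-\frac{b_{1}}{b_{2}}.\label{eq:init}
\end{equation}

Define the event
\[
\mathcal{E}_{t,\lambda}\tq\Big\{\sup_{t\leq s<\infty}\nm{z(s)}\leq\sqrt{\lambda/\alpha_{1}}\Big\}.
\]
The assertion of \cite[Thm.~1]{APD} is that (\ref{eq:init}) implies
\begin{equation}
\PP(\mathcal{E}_{t,\lambda})\geq1-\vartheta\label{eq:claim}
\end{equation}
for all $t\geq0$ and $\lambda\in\Lambda\tq[\alpha_{2}b_{1}/b_{2},\,\alpha_{1}R^{2}]$, where
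\[
\vartheta\tq\frac{V_{0}}{\alpha_{1}R^{2}}+\frac{V_{0}}{\lambda}\exp(-ct)+\frac{\alpha_{2}b_{1}}{\lambda b_{2}}.
\]
The rate is printed as $c=b_{1}$, but the proof there produces $c=b_{2}/\alpha_{2}$. The latter value is used unless stated otherwise.

The corrected statements involve the largest model mismatch and the largest parameter error that the projection allows:
\begin{gather*}
\overline{d}\tq\max_{x\in\Omega,\,\theta\in\Pi_{\epsilon}}\nm{f(x)-\Phi(x,\theta)},\qquad r_{e}\tq\overline{d}/k_{e},\\
r_{\theta}\tq\max_{\theta\in\Pi_{\epsilon}}\nm{\theta^{*}-\theta}\leq2\bth.
\end{gather*}

\begin{thm}\label{thm:path}
Let Assumption~\ref{ass} and (\ref{eq:init}) hold, and suppose that $r_{e}\leq R$. Then, almost surely, every solution exists for all $s\geq0$ and satisfies $\nm{e(s)}<R$, $\nm{\tth(s)}\leq r_{\theta}$, and
\begin{equation}
\nm{e(s)}^{2}\leq r_{e}^{2}+\big(\nm{e(0)}^{2}-r_{e}^{2}\big)\exp(-k_{e}s).\label{eq:path}
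\end{equation}
Consequently, for $t\geq0$ and $\lambda>0$, $\PP(\mathcal{E}_{t,\lambda})=1$ whenever
\[
\vartheta_{*}\tq\frac{V_{0}}{\lambda}\exp(-k_{e}t)+\frac{\alpha_{1}(r_{e}^{2}+r_{\theta}^{2})}{\lambda}\leq1.
\]
In particular, (\ref{eq:claim}) holds with $\vartheta_{*}$ in place of $\vartheta$.
\end{thm}

\begin{IEEEproof}
By (\ref{eq:init}), $\nm{e(0)}<R$. As long as $\nm{e}\leq R$, the state lies in $\Omega$, so (\ref{eq:cl}) and $T\geq0$ give
\begin{equation}
\frac{\dd}{\dd s}\nm{e}^{2}\leq2k_{e}\nm{e}\big(r_{e}-\nm{e}\big)\leq k_{e}\big(r_{e}^{2}-\nm{e}^{2}\big).\label{eq:ode}
\end{equation}
Integration gives (\ref{eq:path}). Its right side is less than $R^{2}$, so $\nm{e}$ never reaches $R$ and the solution does not explode. Since $\hth\in\Pi_{\epsilon}$, also $\nm{\tth}\leq r_{\theta}$. Adding the two bounds and using $\alpha_{1}\nm{e(0)}^{2}\leq V_{0}$ gives $\alpha_{1}\nm{z(s)}^{2}\leq\lambda\vartheta_{*}$ for all $s\geq t$.
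\end{IEEEproof}

\begin{rem}
For fixed $R$, the number $\overline{d}$ does not depend on the gains. Suppose that (\ref{eq:init}) holds and $k_{e}\geq\overline{d}/\bth$. Since $b_{1}\geq b_{0}\bth^{2}$,
\[
r_{e}^{2}\leq b_{1}/b_{0}<R^{2},\qquad r_{e}^{2}+r_{\theta}^{2}\leq5b_{1}/b_{2}.
\]
Together with $k_{e}\geq c$, this gives $\vartheta_{*}\leq5\vartheta$. For such gains, whenever (\ref{eq:claim}) promises probability at least $4/5$, Theorem~\ref{thm:path} gives probability one.
\end{rem}

To recover $\vartheta$ itself, the drift of $V$ is needed. The following estimate is essentially that of \cite{APD}, obtained here in a single case.

\begin{lem}\label{lem:drift}
Let Assumption~\ref{ass} hold. While $\nm{e}\leq R$, $\dd V\leq A\,\dd t+\dd M$, where $M$ is a continuous local martingale and
\begin{align}
A & \tq-b_{0}\nm{e}^{2}-b_{2}\nm{\tth}^{2}+\tfrac{\beps^{2}}{2k_{e}}+\beta+\tfrac{\sigma}{2}\big(\nm{\theta^{*}}^{2}-\nm{\hth}^{2}\big)\nonumber\\
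 & \leq-b_{0}\nm{e}^{2}-b_{2}\nm{\tth}^{2}+b_{1}.\label{eq:A}
\end{align}
\end{lem}

\begin{IEEEproof}
Apply It\^o's formula to $V$, using (\ref{eq:update}) and (\ref{eq:cl}). The $\dd\ell$ term is nonpositive, because convexity gives $\tth^{\top}\nabla\mathcal{P}(\hth)\leq\mathcal{P}(\theta^{*})-\mathcal{P}(\hth)\leq0$ wherever $\ell$ increases. The It\^o correction is $\frac{\gamma}{2}k_{T}T\,{\rm tr}(G^{\top}G)\leq k_{\mu}T$, which is absorbed by the term $-k_{\mu}T$ in (\ref{eq:cl}). Write $f(x)-\Phi(x,\hth)=\varepsilon+\Phi'(x,\hth)\tth+\mathcal{R}$. The term $e^{\top}\Phi'\tth$ cancels against $-\tth^{\top}\varrho$, leaving
\[
-k_{e}\nm{e}^{2}+e^{\top}\varepsilon+e^{\top}\mathcal{R}-k_{\mu}e^{\top}\frac{\partial\mu}{\partial\hth}\tth+\sigma\tth^{\top}\hth.
\]
By Young's inequality, (\ref{eq:taylor}), and Assumption~\ref{ass},
\begin{align*}
e^{\top}\varepsilon & \leq\tfrac{k_{e}}{2}\nm{e}^{2}+\tfrac{\beps^{2}}{2k_{e}},\\
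e^{\top}\mathcal{R} & \leq\rho(R)\nm{\tth}^{2}=(b_{0}-b_{2})\nm{\tth}^{2},\\
k_{\mu}\big|e^{\top}\tfrac{\partial\mu}{\partial\hth}\tth\big| & \leq(2k_{\mu}c_{2}\bth+\beta)\nm{e}^{2}+\beta,\\
\sigma\tth^{\top}\hth & =\tfrac{\sigma}{2}\big(\nm{\theta^{*}}^{2}-\nm{\hth}^{2}-\nm{\tth}^{2}\big).
\end{align*}
Summing and using the definition of $b_{0}$ gives the result.
\end{IEEEproof}

Define
\[
r\tq\max\big(r_{e},\sqrt{b_{1}/b_{0}}\big),\qquad\lambda_{*}\tq\alpha_{1}(r^{2}+r_{\theta}^{2}).
\]
While $\nm{e}>r$, the function $V$ is a supermartingale. Once $\nm{e}\leq r$, the error is trapped. These two facts replace the escape lemma.

\begin{thm}\label{thm:risk}
Let Assumption~\ref{ass} and (\ref{eq:init}) hold, let $c=b_{2}/\alpha_{2}$, and suppose that $\lambda_{*}\leq\lambda\leq\alpha_{1}R^{2}$. Then every solution satisfies, for all $t\geq0$,
\[
\PP(\mathcal{E}_{t,\lambda})\geq1-\frac{V_{0}}{\lambda}\exp(-ct)-\frac{\alpha_{2}b_{1}}{\lambda b_{2}}\geq1-\vartheta.
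\]
\end{thm}

\begin{IEEEproof}
Since $\lambda_{*}\leq\alpha_{1}R^{2}$, $r_{e}\leq R$. By Theorem~\ref{thm:path}, $V$ is bounded and Lemma~\ref{lem:drift} applies at all times. By (\ref{eq:A}), $A\leq-cV+b_{1}$. Thus $\exp(cs)(V-b_{1}/c)$ is a supermartingale, and
\begin{equation}
\EE[V(t)]\leq V_{0}\exp(-ct)+b_{1}/c.\label{eq:mean}
\end{equation}
Let $\tau\tq\inf\{s\geq t:\nm{e(s)}\leq r\}$. From time $\tau$ on, (\ref{eq:ode}) keeps $\nm{e}\leq r$, so $\alpha_{1}\nm{z}^{2}\leq\lambda_{*}\leq\lambda$. Hence $\mathcal{E}_{t,\lambda}$ can fail only if $V(s\wedge\tau)>\lambda$ for some $s\geq t$. On $[t,\tau)$, (\ref{eq:A}) gives $A\leq-b_{0}r^{2}+b_{1}\leq0$, so $V(s\wedge\tau)$ is a nonnegative supermartingale for $s\geq t$. Applying (\ref{eq:max}) and (\ref{eq:mean}) completes the proof.
\end{IEEEproof}

\section{Counterexample}

The next result shows that the restriction on $\lambda$ does not come from the method. Given enough time, the noise holds the estimate at a nearly worst-case value for as long as desired.

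\begin{thm}\label{thm:counter}
For all $q,\delta\in(0,1)$, there is a scalar plant, with a one-neuron $\tanh$ network and $\mu=e$, for which Assumption~\ref{ass} and (\ref{eq:init}) hold, a solution exists, and $\lambda\tq q\lambda_{*}$ lies in $\Lambda$, yet for every solution and every $t\geq0$,
\[
\vartheta\leq\delta\qquad\text{and}\qquad\PP(\mathcal{E}_{t,\lambda})=0.
\]
This holds for both $c=b_{1}$ and $c=b_{2}/\alpha_{2}$.
\end{thm}

\begin{IEEEproof}
\emph{Step 1: The system.} Let $\eta>0$ be small and $a\tq\eta^{3}$. Asymptotic notation refers to $\eta\to0$. Take $n=1$, $g=1$, $x_{d}=0$, $\overline{x}_{d}=\frac12$, $\gamma=1$, $\mu=e$, $c_{0}=c_{1}=c_{2}=0$, and
\begin{gather*}
\Phi(x,\theta)=\theta_{3}\tanh(\theta_{1}x+\theta_{2})+\theta_{4},\qquad f\equiv(1+\eta^{2})a,\\
k_{e}=\sigma=\eta,\qquad k_{\mu}=\mathfrak{s}=\eta^{2}.
\end{gather*}
Let $B\subset\Pi\subset\Pi_{\epsilon}=\mathbf{\Omega}$ be the closed balls about $0$ in $\RR^{4}$ with radii
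\[
(1+\tfrac12\eta^{2})a,\qquad(1+\tfrac23\eta^{2})a,\qquad\bth=(1+\tfrac34\eta^{2})a,
\]
where $\mathcal{P}(\theta)$ is $\nm{\theta}^{2}$ minus a constant. Use any $\rho_{0}$ whose coefficients stay bounded as $\eta\to0$, such as one valid on the unit ball. Here $b_{0}=\eta/2$. Select $b_{2}=b_{0}-\rho(3\eta^{2})\sim\eta/2$, so that $R=3\eta^{2}$ and $\Omega\subset[-1,1]$.

For $|x|\leq1$ and $\nm{\theta}\leq\frac12$,
\[
|\theta_{3}|(|\theta_{1}|+|\theta_{2}|)\leq\nm{\theta}^{2}-\theta_{4}^{2}\leq\nm{\theta}-|\theta_{4}|,
\]
so $|\Phi|\leq\nm{\theta}$. On $\mathbf{\Omega}$, the integrand of (\ref{eq:loss}) is therefore at least $(f-\nm{\theta})^{2}+\eta^{2}\nm{\theta}^{2}$. This expression is least at $\nm{\theta}=a$, and the integrand attains that value at $(0,0,0,a)$. The Hessian of the integrand is at least $(2\eta^{2}-O(\eta^{3}))I$, so the loss is strictly convex. Thus $\theta^{*}=(0,0,0,a)\in\Pi$ and $\beps=\eta^{2}a$. Also $\overline{d}=f+\bth$, and
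\[
r_{e}\sim2\eta^{2},\quad r_{\theta}\sim2\eta^{3},\quad b_{1}/b_{2}\sim\eta^{6},\quad\lambda_{*}\sim2\eta^{4}.
\]
Start at $e(0)=a$ and $\hth(0)=\theta^{*}$, so that $V_{0}=\eta^{6}/2$. For small $\eta$, (\ref{eq:init}) holds, $q\lambda_{*}\in\Lambda$, and $\vartheta=O(\eta^{2})\leq\delta$ for all $t$ and either rate.

Since $r_{e}<R$, Theorem~\ref{thm:path} gives $|e|<R$. A solution exists by the result quoted from \cite{Tanaka}, applied on $\RR\times\Pi$ with the coefficients cut off at $|x|=1$, a level that is never reached. Furthermore,
\begin{equation}
\dot{e}=-(\eta+\eta^{2})e+f-\Phi(x,\hth),\label{eq:ex}
\end{equation}
and $f-\Phi\geq f-\bth>0$. Hence $e$, and with it the noise intensity $\varsigma\tq\sqrt{k_{T}}\,e$, stays between two positive constants.

\emph{Step 2: Returns to $B$.} In Lemma~\ref{lem:drift},
\[
A\leq\tfrac{\eta}{2}\big((1+\eta^{2})a^{2}-\nm{\hth}^{2}\big),
\]
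which is at most $-\eta^{5}a^{2}/8$ when $\hth\notin B$. Since $V$ is bounded, optional stopping shows that, after any finite stopping time, $\hth$ visits $B$ within a time of finite mean.

\emph{Step 3: Excursions to $-\theta^{*}$.} This step is a direct form of the support estimate for diffusions \cite{SV}, proved with a standard barrier. Fix $h>1$ and $0<\nu<\eta^{2}a/6$. Let $\tau$ be a finite stopping time with $\hth(\tau)\in B$. Let $\psi(s)$ move linearly from $\hth(\tau)$ to $-\theta^{*}$ for $s\in[0,1]$, and rest there for $s\in[1,h]$. Set
\[
Y(s)\tq\hth(\tau+s)-\psi(s),\qquad w\tq\nu^{2}-\nm{Y}^{2}.
\]
Since $\psi$ stays in $B$, $\mathcal{P}(\hth)<0$ until $w$ first vanishes. Up to that time $\dd Y=v\,\dd s+\varsigma\,\dd\omega$, where $v\tq\varrho-\dot{\psi}$ is bounded by a constant. By It\^o's formula, the drift of $w^{2}$ is
\[
4\varsigma^{2}\nu^{2}-(4Y^{\top}v+12\varsigma^{2})w\geq C_{1}-C_{2}w\geq-Cw^{2},
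\]
where $C_{1},C_{2}>0$ are constants independent of $\tau$, and $C\tq C_{2}^{2}/(4C_{1})$. So $\exp(Cs)w^{2}$, stopped at the first zero of $w$, is a bounded submartingale on $[0,h]$. It starts at $\nu^{4}$ and ends at no more than $\nu^{4}\exp(Ch)$. Therefore the event $F\tq\{w>0\text{ on }[0,h]\}$ satisfies
\[
\PP(F\mid\mathbb{F}_{\tau})\geq\exp(-Ch).
\]

Let $\tau_{1}\tq0$, and let $\tau_{j+1}$ be the first visit to $B$ at or after $\tau_{j}+h$. These times are finite by Step 2. Let $F_{j}\in\mathbb{F}_{\tau_{j+1}}$ be the corresponding events. Any $N$ consecutive $F_{j}$ all fail with probability at most $(1-\exp(-Ch))^{N}$. Hence infinitely many $F_{j}$ occur, almost surely.

\emph{Step 4: Size of the errors.} On $F_{j}$, $\nm{\hth+\theta^{*}}<\nu$ throughout $[\tau_{j}+1,\tau_{j}+h]$. Since $\Phi(x,-\theta^{*})=-a$ and $\nm{\Phi'}\leq2$, it follows that $f-\Phi\geq2(a-\nu)$ there. By (\ref{eq:ex}) and $e>0$,
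\[
e(\tau_{j}+h)\geq\frac{2(a-\nu)}{\eta+\eta^{2}}\Big(1-\exp\big(-(\eta+\eta^{2})(h-1)\big)\Big).
\]
Also $\nm{\tth(\tau_{j}+h)}\geq2a-\nu$. Letting $\nu\to0$ and $h\to\infty$ along sequences gives, almost surely,
\begin{equation}
\limsup_{s\to\infty}e(s)\geq\frac{2\eta^{2}}{1+\eta},\qquad\limsup_{s\to\infty}\nm{\tth(s)}\geq2a.\label{eq:limsup}
\end{equation}
Thus $\alpha_{1}\limsup\nm{z}^{2}\geq2\eta^{4}/(1+\eta)^{2}$, which exceeds $q\lambda_{*}$ for small $\eta$. So $\PP(\mathcal{E}_{t,\lambda})=0$ for every $t$.
\end{IEEEproof}

The two lower bounds in (\ref{eq:limsup}) are asymptotic to $r_{e}$ and $r_{\theta}$. Hence neither radius in Theorem~\ref{thm:path} can be reduced by a constant factor.

\begin{rem}\label{rem:all}
The solutions do not depend on $b_{2}$. In the same example, select $b_{2}$ so that $R=\eta^{2}$. Then (\ref{eq:init}) still holds, and $\vartheta=O(\eta^{2})$ at $\lambda=\alpha_{1}R^{2}$. By (\ref{eq:limsup}), $\limsup e>R$, so $\PP(\mathcal{E}_{t,\lambda})=0$ for \emph{every} $\lambda\in\Lambda$. Thus the condition $r_{e}\leq R$ cannot be dropped from Theorem~\ref{thm:path}, and no constant multiple of $\vartheta$ repairs (\ref{eq:claim}).
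\end{rem}

\begin{rem}\label{rem:rate}
The printed rate $c=b_{1}$ can fail even when $\lambda\geq\lambda_{*}$. Keep the network and $g$, $x_{d}$, $\mu$, $\gamma$, $c_{i}$ as above. Take $f=0$ and $\bth=\beps=1$, with $\mathfrak{s}$ large enough for convexity, so that $\theta^{*}=0$. For large $R$, set
\[
k_{e}=k_{\mu}=4\rho(R),\qquad\sigma=k_{e}R,\qquad b_{2}=k_{e}/4.
\]
Then $b_{0}-b_{2}=\rho(R)$, $b_{1}\sim k_{e}R/2$, and $\lambda_{*}=O(R)$. Take $e(0)=R/2$, $\hth(0)=0$, $\lambda=R^{2}/32$, and $t=1/(4k_{e})$. For large $R$, (\ref{eq:init}) holds, $\lambda\in\Lambda$, and $\lambda\geq\lambda_{*}$. Since $\dot{e}=-2k_{e}e-\Phi$ and $|\Phi|\leq2$,
\[
e(t)\geq\tfrac{R}{2}\exp(-\tfrac12)-2t>\tfrac{R}{4}=\sqrt{\lambda/\alpha_{1}}.
\]
So $\PP(\mathcal{E}_{t,\lambda})=0$, whereas the printed $\vartheta$ tends to $1/4$ as $R\to\infty$.
\end{rem}

\section{Conclusion}

The long-run guarantee of the LyLA-Therm controller comes from the projection and the feedback gain. When $\overline{d}\leq k_{e}R$, a scalar differential inequality bounds the errors with probability one. For admissible $\lambda\geq\lambda_{*}$, one stopping time recovers the risk bound of \cite{APD} with its decay rate corrected. The original statement for all admissible $\lambda$ is false, and no smaller multiple of $\lambda_{*}$ works for all systems. Which individual systems satisfy the bound below $\lambda_{*}$ is not determined here.

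\begin{thebibliography}{99}
\bibitem{APD} S.~Akbari, O.~S. Patil, and W.~E. Dixon, ``LyLA-Therm: Lyapunov-based Langevin adaptive thermodynamic neural network controller,'' arXiv:2508.14989, 2025.
\bibitem{ANPD} S.~Akbari, C.~F. Nino, O.~S. Patil, and W.~E. Dixon, ``Lyapunov-based deep neural networks for adaptive control of stochastic nonlinear systems,'' arXiv:2412.21095, 2024.
\bibitem{Kushner} H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem{PMS} Q.-C. Pham, B.~Mallein, and J.-J. Slotine, ``Tight estimates of exit and containment probabilities for nonlinear stochastic systems,'' arXiv:1910.03724, 2019.
\bibitem{SCF} O.~So, A.~Clark, and C.~Fan, ``Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold,'' arXiv:2312.02430, 2023.
\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
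\bibitem{YT} B.~Yao and M.~Tomizuka, ``Adaptive robust control of SISO nonlinear systems in a semi-strict feedback form,'' \emph{Automatica}, vol.~33, no.~5, pp.~893--900, 1997.
\bibitem{Yao} B.~Yao, ``Integrated direct/indirect adaptive robust control of SISO nonlinear systems in semi-strict feedback form,'' in \emph{Proc. Amer. Control Conf.}, 2003.
\bibitem{KS} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{PF} O.~S. Patil, B.~C. Fallin, C.~F. Nino, R.~G. Hart, and W.~E. Dixon, ``Bounds on deep neural network partial derivatives with respect to parameters,'' arXiv:2503.21007, 2025.
\bibitem{Patil} O.~S. Patil, ``Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning,'' arXiv:2610.04822, 2026.
\bibitem{Tanaka} H.~Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Math. J.}, vol.~9, pp.~163--177, 1979.
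\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, ``On the support of diffusion processes with applications to the strong maximum principle,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~3, pp.~333--359, 1972.
\end{thebibliography}
\end{document}
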